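# TRACKING BY ONE LOAD PROFILE AND SNAP-FREE CONTROL OF CLAMPED MARGUERRE–VON KÁRMÁN SHELLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Marguerre–von Kármán equations for a shallow shell with an arbitrary $H^2$ middle surface. The edge is clamped transversally and carries lateral forces of von Kármán's type of any magnitude. The control is a vertical load with no constraint on its size, sign or support. We prove that proportional loading can imitate any deformation history. Given a stable equilibrium under a load $v_0$, a continuous path of clamped $H^2$ shapes starting from it, and a tolerance, there is a smooth profile $f$ such that the equilibrium under $v_0+tf$, $0\le t\le1$, remains stable and follows the path within that tolerance in $C^{0,\alpha}$. Here $\alpha<1$, and the statement fails for $\alpha=1$. Next, we show that any two stable equilibria are joined, without snap-through, by a load history that is a cubic polynomial in $t$. In general, this degree cannot be lowered. We also prove that the set of stable shapes is contractible, that optimal transitions with a fixed stability margin exist, and that tracking by one profile persists in the presence of inertia. The profiles depend on the target and, in general, are unbounded as the tolerance tends to zero.

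2020 *Mathematics subject classification*: primary 35Q93; secondary 74K25, 93B05, 74G60, 49J20.

*Keywords and phrases*: Marguerre–von Kármán equations, quasi-static controllability, snap-through, convex integration, saturation.

## 1. Introduction

The Marguerre–von Kármán equations describe moderately large deflections of a thin shallow shell, and they contain the von Kármán plate equations as a special case. They were derived from three-dimensional elasticity by Ciarlet and Paumier [9]. For the general theory, see the books of Ciarlet [8] and Chueshov and Lasiecka [7]. The main difficulty in controlling these equations is that one load may have several equilibria. Under a slowly varying load, the shell follows a branch of stable equilibria. When that branch loses stability, the shell may jump to a distant state. This jump is called snap-through.

Optimal control of von Kármán plates by the vertical load was studied by Bock et al. [3], who also treated large loads in [4]. Riahi and Ghezal [18] carried the approach of [3] over to shallow shells. They call a load admissible when it has exactly one equilibrium, and they work in a small ball of loads. As motivation, they point to the task of driving a shell stably through cyclic deformations. This raises two questions that precede any optimization. Which deformation histories can be carried out stably, and with how many actuators? Can the shell always be moved from one stable state to another without snapping?

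Answers to the second question are known for rods and for reduced models. Fernandes et al. [11] obtained snap-free transitions with two actuation parameters in a plate model with three degrees of freedom. Zmyślony et al. [19] obtained them, in theory and experiment, for an arch. Borum and Bretl [5] proved a path-connectedness theorem for stable configurations of a Kirchhoff rod manipulated at its ends. Fehér et al. [10] formulate quasi-static shape control as navigation in the stable part of the equilibrium set, and they identify its possible disconnectedness as the obstacle to path planning. We know of no answer to either question for the full plate or shell equations with large data.

This work answers both questions for the boundary conditions of [18], without smallness assumptions on the shell or the forces. If the spatial profiles of the actuators may be chosen freely, one actuator suffices for approximate tracking of any path from a stable state. Two additional profiles, superposed on the linear interpolation of the end loads, suffice for an exact transition between stable states.

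The proof uses two known ideas. The first is the corrugation method of Nash [14], in the form developed for the Monge–Ampère equation by Lewicka and Pakzad [13]. The second is the saturation method of Agrachev and Sarychev [1]. Saturation has given tracking results for fluids in a time-integrated norm [12, 15], and it has been combined with a Stone–Weierstrass argument in [6]. In those works, the spatial profiles are fixed and rapid variations in time generate new profiles. That mechanism is unavailable in statics. Here the roles are exchanged: the time signals are fixed, and oscillations in space generate new signals.

Section 2 formulates the problem and describes the results. Section 3 collects properties of the von Kármán bracket. Section 4 treats the reduced equation and its stability. Section 5 proves the main theorem, and Section 6 derives its consequences for controllability and optimal control. Section 7 discusses limitations and open questions.

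## 2. Problem formulation and contributions

Let $\omega\subset\mathbb R^2$ be a bounded, simply connected domain with Lipschitz boundary $\gamma$ and outer normal $\nu$. We study the system

$$
\begin{cases}
\Delta^2(\xi-\theta)=[\Phi+\lambda\theta_0,\xi]+v&\text{in }\omega,\\
\Delta^2\Phi=[\theta,\theta]-[\xi,\xi]&\text{in }\omega,\\
\xi-\theta=\partial_\nu(\xi-\theta)=\Phi=\partial_\nu\Phi=0&\text{on }\gamma,
\end{cases}\tag{2.1}
$$

where

$$[u,w]=\partial_{11}u\,\partial_{22}w+\partial_{22}u\,\partial_{11}w-2\partial_{12}u\,\partial_{12}w .$$

The graphs of $\theta$ and $\xi$ are the natural and deformed middle surfaces. The function $\lambda\theta_0$ is the stress function of the lateral forces, $\Phi+\lambda\theta_0$ is the Airy function, and the vertical load $v$ is the control. Throughout, the data

$$\theta\in H^2(\omega),\qquad \theta_0\in H^2(\omega),\qquad\lambda\in\mathbb R$$

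are fixed and arbitrary. For $\theta\in H_0^2(\omega)$, this is the system of [18]. Allowing $\theta\in H^2(\omega)$ also covers, for example, spherical caps.

A *shape* is an element of $\theta+H_0^2(\omega)$. An *equilibrium* is a shape solving (2.1). It is *stable* if the second variation of the energy is coercive there. Following [18], we put

$$\mathcal V_{ad}=\{v\in L^2(\omega)\mid (2.1)\text{ has exactly one solution}\}.$$

A *snap-free* process is a continuous path of stable equilibria.

Our main result, Theorem 5.5, concerns loads $\bar v(p)+\sum_{i=1}^k a_i(p)f_i$, in which the background $\bar v$ and the scalar signals $a_i$ are given and the profiles $f_i\in C_c^\infty(\omega)$ are to be chosen. It has the following consequences, where approximation is in $C^{0,\alpha}(\bar\omega)$ with $\alpha<1$.

First, every continuous path of shapes that starts at a stable equilibrium is approximated by a snap-free process under a load $v_0+tf$. Moreover, every continuous map from a compact subset of $\mathbb R^k$ into the shapes is approximated by the response to an affine family of loads lying in $\mathcal V_{ad}$ (Theorem 6.1). In a linear theory, the response to such a family would itself be affine. The restriction $\alpha<1$ is sharp (Theorem 6.2).

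Second, any two stable equilibria, with loads $v_0$ and $v_1$, are joined exactly by a snap-free process under a load

$$v(t)=(1-t)v_0+tv_1+t(1-t)(f_1+tf_2),\qquad 0\le t\le 1.\tag{2.2}$$

For distinct equilibria under the same load, one profile never suffices (Theorem 6.3). The set of stable shapes is contractible (Corollary 6.4), and the associated quadratic cost problem with a fixed stability margin has a solution (Theorem 6.5).

Finally, the same construction gives tracking by one profile for the evolution equation (Theorem 6.6).

## 3. Preliminary results

We write $X=H_0^2(\omega)$ and $X_\theta=\theta+X$. The scalar product of $X$ is $(\eta,\psi)=\int_\omega\Delta\eta\,\Delta\psi\,dx$, and its norm is $\|\cdot\|$. Those of $L^2$ are $(\cdot,\cdot)_0$ and $\|\cdot\|_0$, so that $\|\eta\|=\|D^2\eta\|_0$ on $X$.

We fix $0<\alpha<1$ and denote by $|\cdot|_\alpha\ge\|\cdot\|_\infty$ the norm of $C^{0,\alpha}(\bar\omega)$. The space $H^2$ embeds compactly into $C^{0,\alpha}(\bar\omega)$ and into $W^{1,4}$. In particular, $L^1\subset H^{-2}$.

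Let $G=(\Delta^2)^{-1}:H^{-2}\to X$, so that $(Gv,\psi)=\langle v,\psi\rangle$. For $u,w\in H^2$, put

$$B(u,w)=G[u,w],\qquad B_u=B(u,\cdot)|_X\in\mathcal L(X).$$

**Lemma 3.1.** *For $u,w\in H^2$ and $\psi\in X$,*

$$(B(u,w),\psi)=\int_\omega u\,[w,\psi]\,dx=-\int_\omega(\operatorname{cof}D^2\psi)\nabla u\cdot\nabla w\,dx.\tag{3.1}$$

*Consequently, $B_u$ is symmetric and compact, and*

$$\|B(u,w)\|\le\|u\|_\infty\|D^2w\|_0,\qquad \|B_u\|_{\mathcal L(X)}\le \|u\|_\infty,\tag{3.2}$$

$$\|B(u,w)\|\le\|\nabla u\|_{L^4}\|\nabla w\|_{L^4}.\tag{3.3}$$

*For each bounded subset of $H^2$ and each $\sigma>0$, there is $K$ such that, for all $u$ in this subset,*

$$\|B_u\eta\|\le\sigma\|\eta\|+K\|\eta\|_0\quad\text{for all }\eta\in X.\tag{3.4}$$

*Proof.* For smooth functions,

$$[u,w]=\partial_{12}(\partial_1u\,\partial_2w+\partial_2u\,\partial_1w)-\partial_{11}(\partial_2u\,\partial_2w)-\partial_{22}(\partial_1u\,\partial_1w)$$

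and $[w,\psi]=\operatorname{div}((\operatorname{cof}D^2\psi)\nabla w)$. Integration by parts gives (3.1) when $\psi$ has compact support, and the general case follows by density. The first integral in (3.1) gives the symmetry and (3.2). The second gives (3.3). Compactness and (3.4) follow from (3.3), the compact embedding $X\subset W^{1,4}$ and Ehrling's lemma. □

The next lemma shows that, as far as stability is concerned, any stress field can be imitated by one that vanishes near the edge.

**Lemma 3.2.** *For every $u\in H^2$ and $\sigma>0$, there is $\Psi\in C_c^\infty(\omega)$ with $\|B_\Psi-B_u\|_{\mathcal L(X)}<\sigma$.*

*Proof.* The dual of the space of compact operators is the trace class [17, Theorem VI.26]. Hence, every continuous linear functional on the compact symmetric operators of $X$ has the form

$$\ell(L)=\sum_jc_j(Le_j,e_j),$$

where $(e_j)$ is orthonormal and $\sum_j|c_j|<\infty$. By (3.1), for every $w\in H^2$,

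$$\ell(B_w)=\int_\omega wh\,dx,\qquad h=\sum_jc_j[e_j,e_j]\in L^1 .$$

If $\ell(B_\Psi)=0$ for all $\Psi\in C_c^\infty(\omega)$, then $h=0$, and so $\ell(B_u)=0$. The Hahn–Banach theorem gives the result. □

The following is a version, in the energy norm, of one stage of the construction in [13].

**Lemma 3.3.** *For every $F\in X$ and $\sigma>0$, there is $u\in C_c^\infty(\omega)$ such that*

$$|u|_\alpha<\sigma,\qquad\|B(u,u)-F\|<\sigma .$$

*Proof.* Let $g\in C_c^\infty(\omega)$, and set $u_n=n^{-1}g\sin(nx_1)$ and $w_n=n^{-1}g\sin(nx_2)$. Then $|u_n|_\alpha+|w_n|_\alpha=O(n^{\alpha-1})$. By (3.1),

$$(B(u_n,u_n),\psi)=-\frac12\int_\omega g^2(1+\cos 2nx_1)\,\partial_{22}\psi\,dx+O(n^{-1})\|\psi\|.$$

Integrating by parts in $x_2$ and then in $x_1$,

$$\int_\omega g^2\cos(2nx_1)\,\partial_{22}\psi\,dx=\frac1{2n}\int_\omega\sin(2nx_1)\,\partial_1\big(\partial_2(g^2)\,\partial_2\psi\big)\,dx=O(n^{-1})\|\psi\|.$$

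Thus, $B(u_n,u_n)\to-\frac12G\partial_{22}(g^2)$ strongly in $X$. Likewise, $B(w_n,w_n)\to-\frac12G\partial_{11}(g^2)$. For fixed $n$, (3.2) gives $B(w_l,u_n)\to0$ as $l\to\infty$. Taking $u=u_n+w_l$, with first $n$ and then $l$ large, proves the lemma when $F=-\frac12G\Delta(g^2)$.

It remains to show that these elements are dense in $X$. Let $F\in C_c^\infty(\omega)$, $M>\|\Delta F\|_\infty$ and $\chi\in C_c^\infty(\omega;[0,1])$. Put $g=\chi\sqrt{2(M-\Delta F)}$. Since $F=G\Delta(\Delta F-M)$,

$$\|F+\tfrac12G\Delta(g^2)\|\le\|(1-\chi^2)(\Delta F-M)\|_0 .$$

The right-hand side tends to zero as $\chi$ increases to $1$. □

**Remark 3.4.** In [18, (4.5)], the operator $L_1=B_{B(\theta,\theta)}$ is assumed to be positive definite. However, $(L_1u,u)=(B(\theta,\theta),B(u,u))$, so Lemma 3.3 shows that $L_1$ is either zero or indefinite. We use no result that depends on this assumption.

## 4. Reduced equation and stability

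### 4.1. Cubic operator equation

We use Berger's reduction [2]. For $\xi\in X_\theta$, put

$$\Phi(\xi)=B(\theta,\theta)-B(\xi,\xi),\qquad A(\xi)=\xi-\theta-B(\Phi(\xi)+\lambda\theta_0,\xi).\tag{4.1}$$

For $v\in H^{-2}$, system (2.1) is equivalent to $A(\xi)=Gv$ and $\Phi=\Phi(\xi)$. The map $A-Gv$ is the gradient of the energy

$$\tfrac12\|\xi-\theta\|^2+\tfrac14\|\Phi(\xi)\|^2+\frac\lambda2\int_\omega(\operatorname{cof}D^2\theta_0)\nabla\xi\cdot\nabla\xi\,dx-\langle v,\xi-\theta\rangle .$$

For $\eta\in X$, let $S_\xi(\eta)=2B_\xi\eta+B(\eta,\eta)$. Then $\Phi(\xi+\eta)=\Phi(\xi)-S_\xi(\eta)$ and

$$A(\xi+\eta)-A(\xi)=\eta-B_{\Phi(\xi)+\lambda\theta_0}\eta+B(\xi+\eta,S_\xi(\eta)).\tag{4.2}$$

In particular, $A'(\xi)=I-B_{\Phi(\xi)+\lambda\theta_0}+2B_\xi^2$.

It is useful to treat the shape and the stress function as independent. For $\xi\in X_\theta$, $\Psi\in X$ and $\kappa\in\mathbb R$, define

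$$m_\kappa(\xi,\Psi)=\inf_{\|\eta\|=1}\big\{1-(B_{\Psi+\lambda\theta_0}\eta,\eta)+\kappa\|B_\xi\eta\|^2\big\}.$$

This quantity is concave in $\Psi$ and nondecreasing in $\kappa$. It is at most $1$, because the operators $B_u$ are compact. By (3.2),

$$|m_\kappa(\xi,\Psi)-m_\kappa(\xi',\Psi')|\le\|\Psi-\Psi'\|_\infty+|\kappa|\,(\|\xi\|_\infty+\|\xi'\|_\infty)\|\xi-\xi'\|_\infty.\tag{4.3}$$

The *stability margin* of $\xi$ is $m(\xi)=m_2(\xi,\Phi(\xi))$, the bottom of the spectrum of $A'(\xi)$. Every shape is an equilibrium under exactly one load in $H^{-2}$, and the stable shapes form the open set

$$\mathcal S=\{\xi\in X_\theta\mid m(\xi)>0\}.$$

For example, if $\lambda=0$, then $\theta$ is a stable equilibrium under zero load.

### 4.2. Local existence result

The shapes constructed below are very large in $H^2$. We therefore need an inverse function theorem whose constants involve only their amplitude.

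**Lemma 4.1.** *For $M,\mu>0$, there is $\rho>0$ with the following property. Let $\xi\in X_\theta$ and $r\in X$ satisfy $\|\xi\|_\infty\le M$, $m(\xi)\ge\mu$ and $\|r\|\le\mu\rho/2$. Then the equation $A(\xi+\eta)=A(\xi)+r$ has exactly one solution with $\|\eta\|\le\rho$. This solution satisfies $\|\eta\|\le2\|r\|/\mu$ and depends continuously on $(\xi,r)$.*

*Proof.* By (4.2), the equation is

$$\eta=A'(\xi)^{-1}(r-Q_\xi(\eta)),\qquad Q_\xi(\eta)=B_\xi B(\eta,\eta)+B(\eta,S_\xi(\eta)).$$

We have $\|A'(\xi)^{-1}\|_{\mathcal L(X)}\le1/\mu$ and $\|B_\xi\|_{\mathcal L(X)}\le M$. On the ball of radius $\rho$, the Lipschitz constant of $Q_\xi$ is at most $C(M\rho+\rho^2)$, with $C$ depending only on $\omega$. Choose $\rho$ so that this is at most $\mu/2$. The right-hand side of the equation then maps the ball into itself and is a contraction with constant $1/2$. The contraction principle with parameters gives all the assertions. □

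### 4.3. Uniqueness result

**Lemma 4.2.** *For $\xi\in X_\theta$ and $\eta\in X$,*

$$(A(\xi+\eta)-A(\xi),\eta)\ge\|\eta\|^2-(B_{\Phi(\xi)+\lambda\theta_0}\eta,\eta)-\tfrac14\|B_\xi\eta\|^2.\tag{4.4}$$

*Hence, if $m_{-1/4}(\xi,\Phi(\xi))>0$, then $\xi$ is the only equilibrium under its load.*

*Proof.* Put $b=B_\xi\eta$ and $c=B(\eta,\eta)$. Since $B_{\xi+\eta}$ is symmetric,

$$(B(\xi+\eta,S_\xi(\eta)),\eta)=(2b+c,b+c)=\|c+\tfrac32b\|^2-\tfrac14\|b\|^2 .$$

Together with (4.2), this gives (4.4). □

**Lemma 4.3.** *Let $\mathcal B\subset X_\theta$ be bounded in $H^2$, and let $\delta<1$. There is $\Psi^\sharp\in X$ such that $m_{-1/4}(\xi,\Psi^\sharp)>\delta$ for all $\xi\in\mathcal B$.*

*Proof.* Let $\sigma=(1-\delta)/3$. By (3.4) and Poincaré's inequality, there is $K>0$ such that

$$\tfrac14\|B_\xi\eta\|^2\le\sigma\|\eta\|^2+K\|\nabla\eta\|_0^2\quad\text{for }\xi\in\mathcal B,\ \eta\in X .$$

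The function $q=K|x|^2/2$ describes a uniform tension, and $(B_q\eta,\eta)=-K\|\nabla\eta\|_0^2$. Lemma 3.2, applied to $q-\lambda\theta_0$, gives $\Psi^\sharp$ with $\|B_{\Psi^\sharp+\lambda\theta_0}-B_q\|_{\mathcal L(X)}<\sigma$. Hence, $m_{-1/4}(\xi,\Psi^\sharp)\ge1-2\sigma>\delta$. □

## 5. Existence of tracking controls

Let $P$ be a compact metric space and let $a=(a_1,\dots,a_k)\in C(P;\mathbb R^k)$. Denote by $Z=a^{-1}(0)$ the set, possibly empty, on which all the actuators are switched off. We assume that

$$a(p)\ne\pm a(q)\quad\text{for all distinct }p,q\in P\setminus Z.\tag{5.1}$$

### 5.1. Saturation

We treat two cases together. In the *static case*, $\mathcal C(V)=C(P;V)$ for a Banach space $V$. In the *dynamic case*, which is needed only in Section 6.4, we take $P=[0,T]$, $k=1$, $a(t)=t$ and $\mathcal C(V)=C^2([0,T];V)$. In both cases, $\mathcal C_Z(V)$ is the subspace of functions vanishing on $Z$, and $|\cdot|_*$ is the norm of $\mathcal C(C^{0,\alpha}(\bar\omega))$. The norm of a pair is the sum of the norms of its components.

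Let $Y=\mathcal C_Z(X\times X)$. For $y=(z,\phi)\in Y$, put

$$R(y)=\big(z-B(\phi,z),\ \phi+B(z,z)\big)\in Y .$$

By (3.2), together with Leibniz's rule in the dynamic case,

$$\|R(y+y')-R(y)-R(y')\|_Y\le C\|y\|_Y\,|y'|_* .\tag{5.2}$$

The actuators directly supply the elements of

$$\mathcal K_0=\Big\{\Big(\sum_{i=1}^ka_iF_i,\,0\Big)\ \Big|\ F_1,\dots,F_k\in X\Big\}.$$

Let $\mathcal K$ be the set of $E\in Y$ such that, for every $\sigma>0$, there is $y\in Y$ with

$$|y|_*<\sigma,\qquad\operatorname{dist}_Y(E+R(y),\mathcal K_0)<\sigma.\tag{5.3}$$

Thus, $\mathcal K$ consists of the residuals in (2.1) that the actuators can absorb with the help of a perturbation of small amplitude. No bound is imposed on $\|y\|_Y$.

**Lemma 5.1.**

(i) *If $E\in Y$ has the above property with $\mathcal K$ in place of $\mathcal K_0$ in (5.3), then $E\in\mathcal K$.*

(ii) *The set $\mathcal K$ is closed, contains $\mathcal K_0$ and is stable under addition.*

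*Proof.* (i) Given $\sigma$, choose $y\in Y$ and $E'\in\mathcal K$ with $|y|_*<\sigma$ and $\|E+R(y)-E'\|_Y<\sigma$. Then choose $y'\in Y$ with

$$|y'|_*<\frac{\sigma}{1+\|y\|_Y},\qquad\operatorname{dist}_Y(E'+R(y'),\mathcal K_0)<\sigma .$$

We have $|y+y'|_*<2\sigma$, and (5.2) gives $\operatorname{dist}_Y(E+R(y+y'),\mathcal K_0)<(2+C)\sigma$.

(ii) Taking $y=0$ in (5.3) shows that $\mathcal K_0\subset\mathcal K$. Taking $y=0$ in (i) shows that $\mathcal K$ is closed. By definition, $\mathcal K+\mathcal K_0=\mathcal K$. Let $E_1,E_2\in\mathcal K$, and let $y$ satisfy (5.3) for $E_1$. Then $E_1+E_2+R(y)$ is within $\sigma$ of $E_2+\mathcal K_0\subset\mathcal K$. By (i), $E_1+E_2\in\mathcal K$. □

It follows that the sets

$$
\begin{aligned}
\mathcal O&=\{c\in\mathcal C_Z(\mathbb R)\mid(cF,0)\in\mathcal K\text{ for all }F\in X\},\\
\mathcal E&=\{d\in\mathcal C_Z(\mathbb R)\mid(0,dF)\in\mathcal K\text{ for all }F\in X\}
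\end{aligned}
$$

are closed linear subspaces of $\mathcal C_Z(\mathbb R)$, and that $a_1,\dots,a_k\in\mathcal O$. They consist of the signals with which an arbitrary vertical force and an arbitrary prestrain, respectively, can be imitated.

The next lemma is the key step. A corrugated deflection acts as a prestrain. A corrugated deflection together with a corrugated stress acts as a vertical force. In each case, the signals are multiplied.

**Lemma 5.2.** *If $c,c'\in\mathcal O$ and $d\in\mathcal E$, then $cc'\in\mathcal E$ and $cd\in\mathcal O$.*

*Proof.* Fix $F\in X$. By Lemma 3.3, there are $u_n\in X$ with $|u_n|_\alpha\to0$ and $F_n:=B(u_n,u_n)\to F$ in $X$.

First, let $y_n=(cu_n,0)$. Then $|y_n|_*\to0$ and

$$(0,-c^2F)+R(y_n)=(cu_n,0)+(0,c^2(F_n-F)).$$

On the right, the first term belongs to $\mathcal K$ and the second tends to zero in $Y$. By Lemma 5.1(i), $(0,-c^2F)\in\mathcal K$. Since $F$ is arbitrary, $c^2\in\mathcal E$. Polarization gives $cc'\in\mathcal E$.

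Next, let $y_n=(cu_n,du_n)$. Again $|y_n|_*\to0$, and

$$(cdF,0)+R(y_n)=(cu_n,0)+(0,du_n)+(0,c^2F_n)+(cd(F-F_n),0).$$

The first three terms on the right belong to $\mathcal K$, and hence so does their sum. The last term tends to zero in $Y$. By Lemma 5.1(i), $(cdF,0)\in\mathcal K$. □

**Lemma 5.3.** *In the static case, $\mathcal K=Y$. In the dynamic case, $\mathcal K$ contains every $(E_1,0)\in Y$ that vanishes near $t=0$.*

*Proof.* By Lemma 5.2 and induction, all monomials in $a_1,\dots,a_k$ of odd degree belong to $\mathcal O$, and all those of positive even degree belong to $\mathcal E$.

Consider the static case. The algebra generated by the products $a_ia_j$ has no common zero in $P\setminus Z$. It separates the points of $P\setminus Z$ by (5.1). The Stone–Weierstrass theorem gives $\mathcal E=\mathcal C_Z(\mathbb R)$. If $c\in C(P)$ vanishes near $Z$, then

$$c=\sum_ia_i\,\frac{a_ic}{|a|^2}\in\mathcal O$$

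by Lemma 5.2. By density, $\mathcal O=\mathcal C_Z(\mathbb R)$. Expansion in an orthonormal basis of $X$ shows that finite sums of pairs $(cF,0)$ and $(0,dF)$, with $c,d\in\mathcal C_Z(\mathbb R)$, are dense in $Y$. Hence, $\mathcal K=Y$.

In the dynamic case, the odd extension of $E_1$ belongs to $C^2([-T,T];X)$. It is a limit in this space of polynomials with coefficients in $X$, and therefore also of their odd parts. Hence, $(E_1,0)\in\mathcal K$. □

### 5.2. Approximate solutions

**Lemma 5.4.** *Let $\xi_d\in\theta+\mathcal C(X)$, $\Psi\in\mathcal C(X)$ and $\bar v\in\mathcal C(H^{-2})$. Suppose that*

$$E=\big(\xi_d-\theta-B(\Psi+\lambda\theta_0,\xi_d)-G\bar v,\ \Psi-\Phi(\xi_d)\big)\tag{5.4}$$

*belongs to $\mathcal K$. Then, for every $\sigma>0$, there are $z\in\mathcal C_Z(X)$ and $f_1,\dots,f_k\in C_c^\infty(\omega)$ such that $\hat\xi=\xi_d+z$ and $v=\bar v+\sum_ia_if_i$ satisfy*

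$$|z|_*+|\Phi(\hat\xi)-\Psi|_*+\|A(\hat\xi)-Gv\|_{\mathcal C(X)}<\sigma,\qquad A(\hat\xi)=Gv\ \text{ on }Z.\tag{5.5}$$

*Proof.* Let $0<\tau<1$. Since $GC_c^\infty(\omega)$ is dense in $X$, there are $y=(z,\phi)\in Y$ and $f_i\in C_c^\infty(\omega)$ such that $|y|_*<\tau$ and

$$e:=E+R(y)-\Big(\sum_ia_iGf_i,\,0\Big)\quad\text{satisfies}\quad\|e\|_Y<\tau .$$

Put

$$r_1=\hat\xi-\theta-B(\Psi+\phi+\lambda\theta_0,\hat\xi)-Gv,\qquad r_2=\Psi+\phi-\Phi(\hat\xi).$$

By bilinearity,

$$(r_1,r_2)=e+\big(-B(z,\Psi+\lambda\theta_0)-B(\phi,\xi_d),\ 2B(z,\xi_d)\big)\in Y .$$

Applying (3.2), with the supremum norm on $z$ and $\phi$, gives $\|(r_1,r_2)\|_Y\le C\tau$, where $C$ is independent of $\tau$. Moreover,

$$\Phi(\hat\xi)-\Psi=\phi-r_2,\qquad A(\hat\xi)-Gv=r_1+B(\hat\xi,r_2).$$

Since $|\hat\xi|_*\le|\xi_d|_*+1$, (3.2) bounds the last term by $C\tau$ in $\mathcal C(X)$. Taking $\tau$ small proves (5.5). □

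### 5.3. Main theorem

**Theorem 5.5.** *Assume (5.1), and let $0\le\delta<1$. Let $\bar v\in C(P;H^{-2})$ and $\xi_d\in C(P;X_\theta)$ satisfy*

$$A(\xi_d(p))=G\bar v(p),\qquad m(\xi_d(p))>\delta\qquad\text{for }p\in Z .$$

*Then, for every $\varepsilon>0$ and every open set $U\supset Z$ in $P$, there are $f_1,\dots,f_k\in C_c^\infty(\omega)$ and $\xi\in C(P;X_\theta)$ with the following properties.*

(i) *For every $p\in P$, the shape $\xi(p)$ is an equilibrium under $v(p)=\bar v(p)+\sum_ia_i(p)f_i$, and $m(\xi(p))>\delta$.*

(ii) *We have $\xi=\xi_d$ on $Z$, and $|\xi(p)-\xi_d(p)|_\alpha<\varepsilon$ for every $p\in P$.*

(iii) *For $p\in P\setminus U$, the shape $\xi(p)$ is the only equilibrium under $v(p)$.*

*Proof.* We first choose a stress that stabilizes the target. Shrinking $U$, we may assume that $m(\xi_d)>\delta$ on $U$. Let $\Psi^\sharp$ be given by Lemma 4.3 for $\mathcal B=\xi_d(P)$. Take $\chi\in C(P;[0,1])$ equal to $1$ on $Z$ and to $0$ outside $U$, and put

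$$\Psi=\chi\,\Phi(\xi_d)+(1-\chi)\Psi^\sharp .$$

Since $m_2\ge m_{-1/4}$ and $m_2$ is concave in its second argument, $m_2(\xi_d,\Psi)>\delta$ on $P$. By continuity and compactness, there is $\mu>\delta$ such that

$$m_2(\xi_d,\Psi)>\mu\ \text{ on }P,\qquad m_{-1/4}(\xi_d,\Psi)>\mu\ \text{ on }P\setminus U.\tag{5.6}$$

The residual (5.4) vanishes on $Z$, so it belongs to $\mathcal K$ by Lemma 5.3. Apply Lemma 5.4 with $\sigma=1/n$ to obtain $\hat\xi_n$ and $v_n$. The norms $\|\hat\xi_n(p)\|_\infty$ are bounded by some $M$, independently of $n$ and $p$. By (4.3), (5.5) and (5.6), $m(\hat\xi_n)\ge\mu$ on $P$ for large $n$.

For large $n$, we can therefore apply Lemma 4.1 at every $p$, with $r=Gv_n-A(\hat\xi_n)$. This gives $\eta_n\in C(P;X)$, vanishing on $Z$ and tending uniformly to zero, such that $\xi_n=\hat\xi_n+\eta_n$ solves $A(\xi_n)=Gv_n$. Furthermore,

$$\|\Phi(\xi_n)-\Phi(\hat\xi_n)\|=\|S_{\hat\xi_n}(\eta_n)\|\le2M\|\eta_n\|+C\|\eta_n\|^2 .$$

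Thus, $\xi_n\to\xi_d$ and $\Phi(\xi_n)\to\Psi$ in $C(P;C^{0,\alpha}(\bar\omega))$. By (4.3) and (5.6), for large $n$,

$$m(\xi_n)>\delta\ \text{ on }P,\qquad m_{-1/4}(\xi_n,\Phi(\xi_n))>0\ \text{ on }P\setminus U .$$

For $n$ large enough, $\xi=\xi_n$ satisfies (i) and (ii), and Lemma 4.2 gives (iii). □

Assumption (5.1) cannot be dropped. If $\theta=0$ and $\bar v=0$, then $A$ is odd. For $p,q\notin U$ with $a(p)=\pm a(q)$, property (iii) then forces $\xi(p)=\pm\xi(q)$.

## 6. Controllability and optimal control

### 6.1. Proportional loading

**Theorem 6.1.** *Let $0<\varepsilon<1$.*

(i) *Let $\xi_0$ be a stable equilibrium under $v_0\in H^{-2}$, and let $\xi_d\in C([0,1];X_\theta)$ satisfy $\xi_d(0)=\xi_0$. There are $f\in C_c^\infty(\omega)$ and a snap-free process $\xi(t)$ under the load $v_0+tf$ such that*

$$\xi(0)=\xi_0,\qquad|\xi(t)-\xi_d(t)|_\alpha<\varepsilon\quad\text{for }0\le t\le1 .$$

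*For $\varepsilon\le t\le1$, the load $v_0+tf$ has no other equilibrium.*

(ii) *Let $P\subset\mathbb R^k$ be compact and let $\xi_d\in C(P;X_\theta)$. There are $f_0,\dots,f_k\in C_c^\infty(\omega)$ such that, for every $p\in P$, the load $f_0+\sum_ip_if_i$ belongs to $\mathcal V_{ad}$, and its equilibrium $\xi(p)$ is stable and satisfies $|\xi(p)-\xi_d(p)|_\alpha<\varepsilon$.*

*Proof.* Apply Theorem 5.5 with $\delta=0$. For (i), take $P=[0,1]$, $a(t)=t$, $\bar v=v_0$ and $U=[0,\varepsilon)$. For (ii), take $a(p)=(1,p)$, $\bar v=0$ and $U=\emptyset$. □

In (i), the target may run through a finite net of any compact set of shapes. A single actuator then reaches every shape of that set, within a prescribed error, by a change of its intensity alone. The target may also repeat a cycle any finite number of times while the intensity increases.

**Theorem 6.2.** *Let $\xi_n(t)$ be equilibria under $v_0+tf_n$, where $v_0,f_n\in H^{-2}$. Suppose that, for each $t\in[0,1]$, they converge uniformly on $\bar\omega$ to $\xi_d(t)\in X_\theta$. If the convergence also holds in $W^{1,4}$, or if $(f_n)$ is bounded in $H^{-2}$, then $t\mapsto A(\xi_d(t))$ is affine.*

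*Consequently, Theorem 6.1(i) is false for $\alpha=1$. It is also false if $f$ is required to remain bounded in $H^{-2}$ as $\varepsilon\to0$.*

*Proof.* If $\xi_n(t)\to\xi_d(t)$ in $W^{1,4}$, then (3.3) and (4.1) give $A(\xi_n(t))\to A(\xi_d(t))$ in $W^{1,4}$. Each map $t\mapsto A(\xi_n(t))$ is affine, and hence so is the limit.

Suppose instead that $(f_n)$ is bounded, and put $\eta_n=\xi_n(t)-\theta$. By (4.4) at $\xi=\theta$ and (3.4),

$$(G(v_0+tf_n)-A(\theta),\eta_n)\ge\tfrac12\|\eta_n\|^2-C\|\eta_n\|_0^2 .$$

Thus, $(\eta_n)$ is bounded in $X$, and the convergence holds in $W^{1,4}$ by compactness.

Finally, let $\xi_d(t)=\xi_0+\max\{t-\frac12,0\}\eta$, with $\eta\in X$ small and nonzero. Since $A$ is injective near the stable shape $\xi_0$, the map $A(\xi_d(t))$ is constant on $[0,\frac12]$ but not on $[0,1]$. It is therefore not affine. □

### 6.2. Exact transitions without snap-through

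**Theorem 6.3.** *Let $\xi_0$ and $\xi_1$ be stable equilibria under $v_0,v_1\in H^{-2}$, and let $0\le\delta<\min\{m(\xi_0),m(\xi_1)\}$. Let $\xi_d\in C([0,1];X_\theta)$ be any path from $\xi_0$ to $\xi_1$.*

(i) *For every $\varepsilon>0$, there are $f_1,f_2\in C_c^\infty(\omega)$ and a snap-free process $\xi(t)$ under the load (2.2) such that*

$$\xi(0)=\xi_0,\qquad\xi(1)=\xi_1,\qquad m(\xi(t))>\delta,\qquad|\xi(t)-\xi_d(t)|_\alpha<\varepsilon\quad\text{for }0\le t\le 1.$$

(ii) *If $v_0=v_1$ and $\xi_0\ne\xi_1$, no snap-free process joins $\xi_0$ to $\xi_1$ under a load $v_0+c(t)f$, where $f\in H^{-2}$, $c$ is continuous and $c(0)=c(1)=0$. In particular, none does so under a polynomial load history of degree at most two.*

*Proof.* (i) Apply Theorem 5.5 with $\bar v(t)=(1-t)v_0+tv_1$ and $a(t)=t(1-t)(1,t)$. Here $Z=\{0,1\}$, and (5.1) holds because $a_2/a_1=t$.

(ii) Let

$$\Gamma=\{(\xi,s)\in\mathcal S\times\mathbb R\mid A(\xi)=G(v_0+sf)\}.$$

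By the inverse function theorem, the coordinate $s$ is locally injective on $\Gamma$. A process as in the statement gives a path in $\Gamma$ from $(\xi_0,0)$ to $(\xi_1,0)$. Since $\Gamma$ is Hausdorff, there is also an injective path between these points. Along it, $s$ is continuous and locally injective, hence strictly monotone. This is impossible, because $s$ vanishes at both ends. Finally, a polynomial of degree at most two that equals $v_0$ at $t=0$ and $t=1$ has the form $v_0+t(1-t)f$. □

Thus, whenever an unloaded shell has two stable states, such as a natural and an everted one, exactly two actuator profiles are needed to pass between them without snapping. Taking $\xi_0=\xi_1$ in (i) shows that every cycle of shapes through a stable state is approximated by an exactly closed snap-free cycle.

**Corollary 6.4.** *The set $\mathcal S$ is contractible in the $H^2$ topology, and it is dense in $X_\theta$ for the norm $|\cdot|_\alpha$.*

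*Proof.* Density, and hence nonemptiness, follows from Theorem 6.1(ii) with $P$ a single point.

Let $P$ be the closed unit ball of $\mathbb R^n$, $n\ge1$. Any continuous map $\partial P\to\mathcal S$ extends to some $\xi_d\in C(P;X_\theta)$. Apply Theorem 5.5 with $\delta=0$, $\bar v=\Delta^2A(\xi_d)$ and $a(p)=(1-|p|^2)(1,p)$. This gives an extension with values in $\mathcal S$. Hence, $\mathcal S$ is path-connected and all its homotopy groups vanish. A metrizable Banach manifold with these properties is contractible [16, Theorem 15], and $\mathcal S$ is open in $X_\theta$. □

### 6.3. Optimal transitions

Let $\xi_0,\xi_1,v_0,v_1$ and $\xi_d$ be as in Theorem 6.3, and fix $0<\delta<\min\{m(\xi_0),m(\xi_1)\}$. Let $\mathcal U$ be the set of triples $(f_1,f_2,\xi)\in L^2\times L^2\times C([0,1];X_\theta)$ such that, with $v$ given by (2.2),

$$A(\xi(t))=Gv(t),\qquad m(\xi(t))\ge\delta,\qquad\xi(0)=\xi_0,\qquad\xi(1)=\xi_1 .$$

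For $\beta>0$, consider the cost

$$\mathcal J_\beta=\int_0^1\|\xi(t)-\xi_d(t)\|_0^2\,dt+\beta\big(\|f_1\|_0^2+\|f_2\|_0^2\big).$$

**Theorem 6.5.** *For every $\beta>0$, the cost $\mathcal J_\beta$ attains its minimum on $\mathcal U$. The minimum tends to zero as $\beta\to0$.*

*Proof.* By Theorem 6.3, $\mathcal U$ is nonempty and $\inf\mathcal J_\beta\le|\omega|\varepsilon^2+\beta C_\varepsilon$ for every $\varepsilon>0$. This gives the limit.

Take a minimizing sequence, with loads $v^n$ and states $\xi^n$. Along a subsequence, the profiles converge weakly in $L^2$. Since $G:L^2\to X$ is compact, $Gv^n$ converges in $C^1([0,1];X)$. By the inverse function theorem, $\xi^n$ is of class $C^1$ and

$$\|\partial_t\xi^n\|\le\delta^{-1}\|G\partial_tv^n\|\le C .$$

Since $\xi^n(0)=\xi_0$, the Arzelà–Ascoli theorem gives a subsequence converging in $C([0,1];W^{1,4})$. The identity

$$\xi^n=\theta+Gv^n+B(\Phi(\xi^n)+\lambda\theta_0,\xi^n)$$

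and (3.3) show that it converges in $C([0,1];H^2)$. All the constraints pass to the limit, and the limit is a minimizer by weak lower semicontinuity of the $L^2$ norm. □

### 6.4. The evolution equation

We now add the inertia term $\ddot\xi$ to the first equation of (2.1), where dots denote time derivatives. We consider

$$\ddot\xi+\Delta^2A(\xi)=v_0+tf,\qquad\xi(0)=\xi_0,\quad\dot\xi(0)=0.\tag{6.1}$$

A *finite-energy solution* is a function with $\xi-\theta\in L^\infty(0,T;X)\cap W^{1,\infty}(0,T;L^2)$ that satisfies the initial conditions and solves the equation in $L^\infty(0,T;H^{-2})$.

**Theorem 6.6.** *Let $\xi_0$ be an equilibrium under $v_0\in H^{-2}$, not necessarily stable. Let $T>0$, and let $\xi_d\in C([0,T];X_\theta)$ satisfy $\xi_d(0)=\xi_0$. For every $\varepsilon>0$, there is $f\in C_c^\infty(\omega)$ such that (6.1) has a finite-energy solution with*

$$|\xi(t)-\xi_d(t)|_\alpha<\varepsilon\quad\text{for }0\le t\le T .$$

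*Proof.* By approximation, we may assume that $\xi_d$ is smooth in $t$ and equal to $\xi_0$ near $t=0$. Put $\Psi=\Phi(\xi_d)$ and $\bar v=v_0-\ddot\xi_d$. The residual (5.4) is then $(A(\xi_d)-G\bar v,0)$, which vanishes near $t=0$.

For $0<\sigma\le1/4$, Lemmas 5.3 and 5.4 in the dynamic case give $f$ and $\hat\xi=\xi_d+z$ satisfying (5.5). Let $r=A(\hat\xi)-G(\bar v+tf)$. Then $\xi=\hat\xi+\eta$ solves (6.1) precisely when $\eta(0)=0$, $\dot\eta(0)=-\dot z(0)$ and

$$\langle\ddot\eta,\psi\rangle+(A(\hat\xi+\eta)-A(\hat\xi)+r,\psi)=-(\ddot z,\psi)_0\quad\text{for all }\psi\in X.\tag{6.2}$$

We solve (6.2) by Galerkin's method, using increasing finite-dimensional subspaces of $X$ that contain $\dot z(0)$ and have dense union. The constants below depend neither on $\sigma$ nor on the subspace. For a Galerkin solution $\eta$, put $S=S_{\hat\xi}(\eta)$ and

$$D=\tfrac12\|\eta\|^2-\tfrac12(B_{\Phi(\hat\xi)+\lambda\theta_0}\eta,\eta)+\tfrac14\|S\|^2 .$$

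By (4.2), the gradient of $D$ with respect to $\eta$ is $A(\hat\xi+\eta)-A(\hat\xi)$. By (3.2) and (5.5), $\|B_{\Phi(\hat\xi)-\Psi}\|_{\mathcal L(X)}\le1/4$. Applying (3.4) to $\Psi+\lambda\theta_0$, we obtain $K>0$ such that

$$D+K\|\eta\|_0^2\ge\tfrac14\|\eta\|^2+\tfrac14\|S\|^2 .$$

Since $|(r,\eta)|\le\frac18\|\eta\|^2+2\sigma^2$, the quantity

$$\mathcal H=\tfrac12\|\dot\eta\|_0^2+D+K\|\eta\|_0^2+(r,\eta)+3\sigma^2$$

satisfies $8\mathcal H\ge\|\dot\eta\|_0^2+\|\eta\|^2+\|S\|^2+\sigma^2$. Taking $\psi=\dot\eta$ in the Galerkin equation gives

$$\dot{\mathcal H}=-(\ddot z,\dot\eta)_0+(\dot r,\eta)+2K(\eta,\dot\eta)_0-\tfrac12(B_{\partial_t\Phi(\hat\xi)}\eta,\eta)+(S,B_{\partial_t\hat\xi}\eta).$$

By (5.5), $\|\ddot z\|_0+\|\dot r\|\le C\sigma$ and $\|\partial_t\Phi(\hat\xi)\|_\infty+\|\partial_t\hat\xi\|_\infty\le C$. Hence, (3.2) gives $\dot{\mathcal H}\le C\mathcal H$. Since $\mathcal H(0)\le C\sigma^2$, the Galerkin solutions exist on $[0,T]$ and satisfy

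$$\|\eta(t)\|+\|\dot\eta(t)\|_0\le C\sigma .$$

A subsequence converges weakly-$*$ in the energy space. By the Arzelà–Ascoli theorem and Ehrling's lemma, it may be taken to converge strongly in $C([0,T];W^{1,4})$. By (3.3), all terms containing $B$ pass to the limit. The limit solves (6.2) with the stated initial data and satisfies $\|\eta(t)\|\le C\sigma$ for every $t$. Therefore, $|\xi(t)-\xi_d(t)|_\alpha\le C\sigma$, and it remains to take $\sigma$ small. □

## 7. Conclusions and commentary

For a transversally clamped shell with lateral boundary conditions of von Kármán's type, and with unconstrained vertical loads, stability places no restriction on the deformation histories that can be approximated from a stable state. Proportional loading already produces all of them, and after an arbitrarily short initial stage it does so through loads with a unique equilibrium. Snap-through between stable states can always be avoided by a cubic load history.

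These are statements about the equations (2.1). The profiles are built from finitely many corrugations on widely separated scales, and we have not estimated their size. Theorem 6.2 shows that, in general, they must become large as the tolerance decreases. For a physical shell of given thickness, the attainable tolerance is therefore limited by the range of validity of the model.

Several questions remain open. One is the rate at which the cost of tracking grows with the accuracy. Another is what can be achieved with loads of one sign, or with loads supported in a prescribed subdomain. Finally, the proof uses both the transversal clamping (Lemma 3.2) and the in-plane mobility of the edge (Lemma 3.3), so it does not cover immovable edges or the generalized Marguerre–von Kármán equations.

## References

[1] A. A. Agrachev and A. V. Sarychev, "Navier–Stokes equations: controllability by means of low modes forcing", *J. Math. Fluid Mech.* **7** (2005) 108–152.

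[2] M. S. Berger, "On von Kármán's equations and the buckling of a thin elastic plate. I. The clamped plate", *Comm. Pure Appl. Math.* **20** (1967) 687–719.

[3] I. Bock, I. Hlaváček and J. Lovíšek, "On the optimal control problem governed by the equations of von Kármán. I. The homogeneous Dirichlet boundary conditions", *Aplikace Matematiky* **29** (1984) 303–314.

[4] I. Bock, I. Hlaváček and J. Lovíšek, "On the optimal control problem governed by the equations of von Kármán. III. The case of an arbitrary large perpendicular load", *Aplikace Matematiky* **32** (1987) 315–331.

[5] A. Borum and T. Bretl, "The free configuration space of a Kirchhoff elastic rod is path-connected", in: *Proc. IEEE Int. Conf. on Robotics and Automation* (2015) 2958–2964.

[6] R. Buffe, A. Duca and H. Parada, "Saturation on compact manifolds via Stone–Weierstrass type theorem, and forced nonlinear PDEs", Preprint, 2026, arXiv:2610.29914.

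[7] I. Chueshov and I. Lasiecka, *Von Karman evolution equations. Well-posedness and long time dynamics* (Springer, New York, 2010).

[8] P. G. Ciarlet, *Mathematical elasticity, Volume II: theory of plates* (North-Holland, Amsterdam, 1997).

[9] P. G. Ciarlet and J. C. Paumier, "A justification of the Marguerre–von Kármán equations", *Comput. Mech.* **1** (1986) 177–202.

[10] E. Fehér, A. Á. Sipos and P. L. Várkonyi, "Quasi-static shape control of soft, morphing structures", Preprint, 2025, arXiv:2509.12916.

[11] A. Fernandes, C. Maurini and S. Vidoli, "Multiparameter actuation for shape control of bistable composite plates", *Int. J. Solids Struct.* **47** (2010) 1449–1458.

[12] K. Koike, V. Nersesyan, M. Rissel and M. Tucsnak, "Relaxation enhancement by controlling incompressible fluid flows", Preprint, 2025, arXiv:2506.22233.

[13] M. Lewicka and M. R. Pakzad, "Convex integration for the Monge–Ampère equation in two dimensions", *Anal. PDE* **10** (2017) 695–727.

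[14] J. Nash, "$C^1$ isometric imbeddings", *Ann. of Math. (2)* **60** (1954) 383–396.

[15] V. Nersesyan, "Approximate controllability of Lagrangian trajectories of the 3D Navier–Stokes system by a finite-dimensional force", *Nonlinearity* **28** (2015) 825–848.

[16] R. S. Palais, "Homotopy theory of infinite dimensional manifolds", *Topology* **5** (1966) 1–16.

[17] M. Reed and B. Simon, *Methods of modern mathematical physics, I: functional analysis*, revised edn (Academic Press, New York, 1980).

[18] M. E. A. Riahi and A. Ghezal, "Optimal control problems governed by Marguerre–von Kármán equations", *ANZIAM J.* **67** (2025) e38; doi:10.1017/S1446181125100205.

[19] M. Zmyślony, A. Khan and J. S. Biggins, "Snapping and switching of elastic arches with patterned preferred curvature", Preprint, 2026, arXiv:2601.06598.
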